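# Learning in Monotone Games with Noisy Gradients: Optimal Last-Iterate Rates without Knowing the Game or the Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider learning in smooth monotone games from noisy gradients, where every action played should be close to equilibrium. Known guarantees need the problem parameters or a bounded operator, and they leave the optimal rate undetermined. We give an optimistic gradient method that takes no parameters and, with high probability, has residual $\tilde O(1/t+(\sigma_0^2/t)^{1/3})$ in every round $t$. The domain is any closed convex set, and the noise has an additive part $\sigma_0$ and an arbitrarily large multiplicative part. A lower bound for all randomized methods shows that this rate is optimal up to logarithms, already in bilinear zero-sum games.

## 1 Introduction

Monotone games include convex-concave min-max problems and zero-sum polymatrix games. A standard way to learn in them is the optimistic gradient update (Popov, 1980),
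$$y_k=\Pi(z_k-\gamma f_{k-1}),\qquad z_{k+1}=\Pi(z_k-\gamma f_k),$$
where $f_k$ estimates the players' stacked gradients $V(y_k)$ and $\Pi$ projects onto the action set. Players observe a gradient only by playing the corresponding action, so one wants the played actions themselves to approach equilibrium. With exact gradients, anchored versions of this update attain the optimal last-iterate rate $1/t$ (Yoon and Ryu, 2021; Cai and Zheng, 2023).

Noise leaves two questions open. The first is the rate. Under additive noise, the best last-iterate rate we know of is $t^{-1/4}$ (see Sohrabi et al., 2026; Zheng et al., 2026; Kim and Alacaoglu, 2026). A method that may query bad points and only has to output a good one attains $t^{-1/2}$ (Chen and Luo, 2024). Under multiplicative noise, which vanishes at equilibrium, one may hope to keep the rate $1/t$.

The second question is whether one method can do this without knowing the game or the noise. The closest work is that of Hsieh et al. (2022), whose adaptive optimistic method has constant regret and converges under multiplicative noise. It has no last-iterate rate, and its analysis assumes that $V$ is bounded on $\mathbb R^d$, which excludes bilinear games.

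**Table 1.** Last-iterate guarantees under noise, as far as they are known to us, without logarithmic factors.

| | Unknown parameters | Guarantee for played actions |
|---|---|---|
| Hsieh et al. (2022), adaptive method | ✓ (bounded $V$) | asymptotic, for $\sigma_0=0$ |
| Abe et al. (2025) | | $t^{-1/7}$ (gap function) |
| Single-loop methods of 2026 cited above | | $t^{-1/4}$ at best |
| **Theorem 1** | ✓ | $1/t+(\sigma_0^2/t)^{1/3}$ |
| **Theorem 2** (lower bound) | | $\sigma_1^2/t+(\sigma_0^2/t)^{1/3}$ |

### 1.1 Our contributions

Let $V$ be monotone and $L$-Lipschitz, with an equilibrium within distance $D$ of the start. Let $r(x)$ be the tangent residual, which equals $\|V(x)\|$ when there are no constraints. The noise at $x$ has mean zero and squared norm at most $\sigma_0^2+\sigma_1^2r(x)^2$.

- **An adaptive method (Theorem 1).** Without any knowledge of $L,D,\sigma_0,\sigma_1$, the horizon or the confidence level, our method guarantees with probability $1-\delta$ that for all $t$,
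$$r(x_t)\le C\operatorname{polylog}(t/\delta)\Big(\frac1t+\Big(\frac{\sigma_0^2}{t}\Big)^{1/3}\Big),$$
where $C$ is polynomial in the problem parameters. In particular, multiplicative noise of any size preserves the accelerated rate.

- **The optimal rate (Theorems 2 and 3).** No method can keep its residual below a small constant times $\sigma_1^2LD/t+(LD\sigma_0^2/t)^{1/3}$ in all rounds. With known parameters, uncoupled dynamics match this bound up to logarithms and the noiseless term $LD/t$.

Requiring good play in every round therefore changes the optimal exponent from $1/2$ to exactly $1/3$.

These results have limits. The adaptive method uses norms of the joint feedback, so the players must share a few scalars per round. Only the tuned method is fully uncoupled. We assume light-tailed noise, whereas results in expectation typically need only a variance bound. Unlike Hsieh et al. (2022), we do not bound regret against adversaries.

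### 1.2 Analysis overview

**A moving reference.** Bounding the residual by $L$ times the distance to a regularized equilibrium is wasteful, because noise of size $s$ per step accumulates to distance $\gamma s\sqrt m$ over $m$ steps. We compare the iterates with an exact proximal point trajectory started from one of them. The two paths drift apart, but their velocities differ by only $\tilde O(s)$ on average.

**From an average step to the last step.** The speed of the reference never increases. Hence some step in the second half of any window is at most $\tilde O(s)$ faster than the first step of the window. Restarting the reference there reaches the last step after logarithmically many repetitions. Since speed controls the residual, it suffices to make $s$ smaller than the target residual by logarithmic factors.

**Unknown parameters.** We try a grid of stepsizes and batch sizes, and abort a trial when its feedback becomes irregular. Wrong trials are played too, and skewed noise can look regular while hiding a large true gradient. An empirical Bernstein inequality shows that this cannot last long. A minimum batch size, tied to the observed residual, then keeps the damage within the target rate.

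**The lower bound.** The hard game hides a chain of random directions. Information travels along the chain at a speed proportional to the squared signal-to-noise ratio, and the signal is the residual of the action played.

### 1.3 Additional related work

**Other feedback models.** Lin et al. (2020) and Antonakopoulos et al. (2021) treat multiplicative noise for cocoercive operators, a class that excludes bilinear games. Cai et al. (2022) reach residual $\epsilon$ with $O(\epsilon^{-3})$ queries by variance reduction, which evaluates one random sample at several points. We use one fresh observation per round.

**Techniques we use.** Restarted regularization appears in Diakonikolas (2020), Chen and Luo (2024) and Abe et al. (2025). Mokhtari et al. (2020) view optimism as an approximate proximal step, and our halving of windows resembles the suffix argument of Shamir and Zhang (2013). We control state-dependent noise by induction along the trajectory, as Attia and Koren (2023) do for AdaGrad, and we use empirical Bernstein bounds for stability as they and Carmon and Hinder (2022) do. Attia and Koren (2024) tune SGD by grid search with gradient validation. The lower bound combines a standard chain construction (Ouyang and Xu, 2021) with a likelihood-ratio argument in the manner of Simchowitz et al. (2018).

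## 2 Preliminaries

Let $X\subseteq\mathbb R^d$ be closed and convex, with projection $\Pi$ and normal cones $N(x)$. The operator $V:X\to\mathbb R^d$ is $L$-Lipschitz and monotone, meaning $\langle V(x)-V(y),x-y\rangle\ge0$. Define
$$r(x;v)=\operatorname{dist}(0,v+N(x)),\qquad r(x)=r(x;V(x)).$$
The first quantity is $1$-Lipschitz in $v$. We assume that some $x^\star$ has $r(x^\star)=0$ and $\|x_1-x^\star\|\le D$. In a game with convex losses, no player gains more than $R\cdot r(x)$ by a deviation of length $R$.

**Noise model.** In round $t$ the method plays $x_t\in X$ and observes $g_t=V(x_t)+\xi_t$. Given the past, $\xi_t$ has mean zero and
$$\|\xi_t\|^2\le\sigma_0^2+\sigma_1^2r(x_t)^2 .$$
We write $\sigma(x)=\sigma_0+\sigma_1r(x)$. For a fixed horizon $T$, sub-Gaussian noise reduces to this model with $\sigma_0,\sigma_1$ inflated by $O(\sqrt{\log(T/\delta)})$ (Attia and Koren, 2023, Appendix A).

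If $x$ is played for $B$ consecutive rounds, the mean observation $\bar g$ satisfies
$$\|\bar g-V(x)\|\le\sigma(x)\sqrt{2\Lambda/B}\tag{1}$$
with probability at least $1-2e^{-\Lambda}$ (Pinelis, 1994, Theorem 3.5). Throughout, $\Lambda\ge1$.

**Runs.** A *run* takes an anchor $a\in X$, an estimate $f_0$ of $V(a)$, a stepsize $\gamma$, a batch size $B$ and a length $n$. Set $\lambda=16/(\gamma n)$, $F(x)=V(x)+\lambda(x-a)$ and $z_1=y_0=a$. Step $k=1,\dots,n$ is as follows.

1. Play $y_k=\Pi(z_k-\gamma f_{k-1})$ for $B$ rounds, and form $\phi_t=g_t+\lambda(y_k-a)$ in each.
2. Let $f_k$ be the mean of these $\phi_t$, and set $z_{k+1}=\Pi(z_k-\gamma f_k)$.

The output is $y_n$. We track the observable quantities
$$v_k=\frac{\|z_{k+1}-z_k\|}{\gamma},\qquad s_k=\max\Big\{\|f_k-f_{k-1}\|,\ \frac1B\Big(\sum_{t\in\text{step }k}\|\phi_t-f_{k-1}\|^2\Big)^{1/2}\Big\},$$
with $v_0=r(a;f_0)$ and $s_0=0$. A run *guarded at level* $\epsilon\ge v_0$ is aborted after the first step with $v_k>4\epsilon$ or $s_k>\epsilon$.

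**The adaptive method.** Set $a_1=x_1$. Epoch $i=1,2,\dots$ has $M=M_i=2^i$ and three stages.

1. Play $a_i$ for $M$ rounds. Let $f_0$ be the mean observation and $\epsilon_i=r(a_i;f_0)+1/M$.
2. For all powers of two $\gamma\in[1/M,1]$ and $B\in[\sqrt{\epsilon_iM},M/64]$, perform the run $(a_i,f_0,\gamma,B,M/B)$ guarded at level $\epsilon_i$.
3. Play the output $y$ of each completed run for $M$ rounds, and estimate its residual by $r(y;\bar g)$. Let $a_{i+1}$ have the smallest estimate among these outputs and $a_i$, whose estimate is $r(a_i;f_0)$.

**Additional notation and basic facts.** Let $\beta_k=F(y_k)-f_{k-1}$, which is determined before step $k$ is played. Nonexpansiveness of $\Pi$ gives
$$\|y_k-z_k\|\le\gamma v_{k-1},\qquad\|z_{k+1}-y_k\|\le\gamma s_k.\tag{2}$$
For $k=1$ the first bound uses $a=\Pi(a+\gamma u)$ for all $u\in N(a)$. Consequently,
$$v_k\le v_{k-1}+s_k,\qquad\|y_k-y_{k-1}\|\le\gamma(v_{k-1}+s_{k-1}),\qquad\|y_k-a\|\le\gamma n\max_{j<k}v_j.\tag{3}$$
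Since $(z_k-y_k)/\gamma-f_{k-1}\in N(y_k)$, we also have
$$r(y_k)\le v_{k-1}+\|\beta_k\|+\lambda\|y_k-a\|\le17\max_{j<k}v_j+\|\beta_k\|.\tag{4}$$

Probabilities concerning a run are conditional on the history before it, and its parameters may depend on that history.

## 3 Analysis of the adaptive method

**Theorem 1.** *For every $\delta\in(0,1/2)$, with probability at least $1-\delta$ the adaptive method satisfies, for all $t\ge1$,*
$$r(x_t)\le C\log^c\frac{2t}{\delta}\cdot\Big(\frac1t+\Big(\frac{\sigma_0^2}{t}\Big)^{1/3}\Big).$$
*Here $c$ is a universal constant and $C$ is a universal polynomial in $L,D,\sigma_0,\sigma_1$ and $\|V(x_1)\|$.*

The bound covers all rounds, including those spent in aborted runs and in validation. When $\sigma_0=0$, it shows that $\sum_{t\le T}r(x_t)$ is polylogarithmic in $T$. Without constraints, $\|V(x_1)\|\le LD$.

### 3.1 Proof of Theorem 1

We use two lemmas, proved later in this section. The first describes a run with suitable parameters.

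**Lemma 1.** *Let $\Lambda\ge1+\log_2n$, $K=10^4\Lambda^2$, and let $\rho>0$ satisfy $\rho\ge r(a)$. Suppose that $\|f_0-V(a)\|\le\rho/(4K)$ and*
$$\gamma L\le\frac1{20K},\qquad n\ge\max\Big\{320K,\frac{1000\|a-x^\star\|}{\gamma\rho}\Big\},\qquad B\ge\Lambda\Big(1+32K^2\Big(\frac{\sigma_0}\rho+40\sigma_1\Big)^2\Big).\tag{5}$$
*Then with probability at least $1-3n^2e^{-\Lambda}$:*

*(i) $v_k\le2\rho$, $s_k\le\rho/K$ and $r(y_k)\le40\rho$ for all $k$;*

*(ii) $r(y_n)\le\rho/8$ and $\|y_n-x^\star\|\le\|a-x^\star\|+\gamma\rho\sqrt n/100$.*

*The same holds if the run is guarded at a level $\epsilon\ge\rho/2$, and it is then not aborted.*

The second lemma covers guarded runs whose parameters may be wrong.

**Lemma 2.** *Consider a run with $\gamma\le1$ and $n\ge64$, guarded at level $\epsilon>0$. For a large enough universal $C_0$, let*
$$R=2\|f_0-V(a)\|+C_0(1+L)(1+\sigma_1)\Lambda\big(\epsilon+\sqrt{\sigma_0\epsilon/B}\big).$$
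*With probability at least $1-(n+1)e^{-\Lambda}$:*

*(i) every point played has residual at most $R$;*

*(ii) if the run is completed, then*
$$\|y_n-x^\star\|\le\|a-x^\star\|+4\epsilon+20\big(\epsilon\sqrt{n\Lambda}+R+\Lambda(\sigma_0+\sigma_1R)\big).$$

*Proof of Theorem 1.* Fix an epoch $I$ and let $\Lambda=C_1(I+\log(1/\delta))$. There are at most $I(I+1)^2$ runs up to epoch $I$, each with $n\le2^I$. So for a large universal $C_1$, all the uses of (1) and of the two lemmas below succeed together with probability at least $1-2^{-I}\delta$. We work on this event.

We write $P$ for deterministic quantities bounded by a universal polynomial in $L,D,\sigma_0,\sigma_1,\|V(x_1)\|$ and $\Lambda$. Their value may change between formulas but never depends on the epoch $i\le I$. Put $r_i=r(a_i)$ and
$$D_i=1+\max_{j\le i}\|a_j-x^\star\|,\qquad\chi_i=\frac1{M_i}+\Big(\frac{\sigma_0^2}{M_i}\Big)^{1/3},\qquad\psi_i=\frac{D_i^2}{M_i}+\Big(\frac{D_i\sigma_0^2}{M_i}\Big)^{1/3}.$$
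A round $t$ in epoch $I$ satisfies $2^{I-1}\le t\le O(I^22^I)$. By a union bound over $I$, it suffices to show that every point played in epoch $I$ has residual at most $P\chi_I$.

*Early epochs.* By (3), a run in epoch $i$ stays within $4\epsilon_iM/B\le4B\le M/16$ of its anchor. All points played in that epoch are therefore within $M$ of $x_1$ and have residual at most $\|V(x_1)\|+LM$.

Let $i_0$ be the first epoch with $M\ge128\sigma_1^2\Lambda+40(1+L)K$, where $K=10^4\Lambda^2$. Then $M_{i_0}$, $r_{i_0}$ and $D_{i_0}$ are at most $P$, and the case $I<i_0$ is settled. From now on $i_0\le i\le I$.

*Validation.* Let $\mu_i=\sigma_1\sqrt{2\Lambda/M_i}\le1/8$ and $\nu_i=\sigma_0\sqrt{2\Lambda/M_i}\le P\chi_i$. By (1), the estimated residual of a candidate $y$ is off by at most $\mu_ir(y)+\nu_i$. Hence, for every candidate $y$,
$$r_{i+1}\le(1+3\mu_i)r(y)+3\nu_i,\qquad\text{and}\qquad\epsilon_i\le2r_i+P\chi_i.\tag{6}$$
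Both $\mu_i$ and $\nu_i$ decay geometrically. Taking $y=a_i$ therefore shows that $r_i\le P$ and $\epsilon_i\le P$ for all $i$.

*Arbitrary runs.* The restriction $B\ge\sqrt{\epsilon_iM}$ gives
$$\sqrt{\sigma_0\epsilon_i/B}\le\epsilon_i^{1/4}(\sigma_0^2/M)^{1/4}\le\epsilon_i+\chi_i,\qquad\epsilon_i\sqrt n\le(\epsilon_i^3M)^{1/4}.$$
Thus Lemma 2 applies with $R\le P(r_i+\chi_i)\le P$, and yields
$$r(x_t)\le P(r_i+\chi_i)\ \text{ throughout epoch }i,\qquad D_{i+1}\le D_i+P\big(1+(\epsilon_i^3M_i)^{1/4}\big).\tag{7}$$

*Progress.* We claim that
$$r_{i+1}\le r_i/4+P\psi_i.\tag{8}$$
Let $Q$ be a large quantity of the same kind as $P$, chosen below. If $r_i\le Q\psi_i$, then (8) follows from (6) with $y=a_i$.

Otherwise set $\rho=r_i$. Let $\gamma$ be the largest power of two not exceeding $1/(20(1+L)K)$, so that $\gamma\ge1/M$. Let $n$ be the smallest power of two satisfying (5). As $\rho\le P$, we have $n\le PD_i/\rho$, so $B=M/n\ge M\rho/(PD_i)$. The assumption $\rho>Q\psi_i$ gives $M\rho\ge QD_i^2$ and $M\rho^3\ge Q^3D_i\sigma_0^2$. Therefore
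$$B\ge\frac QP,\qquad B\ge\frac{\sqrt Q}P\sqrt{\rho M},\qquad B\ge\frac{Q^3}P\cdot\frac{\sigma_0^2}{\rho^2},$$
with $P$ independent of $Q$.

Choose $Q\ge2$ so large that (5) holds and $B\ge\sqrt{2\rho M}$. Since $M\ge B$, (1) gives $\|f_0-V(a_i)\|\le\rho/(4K)$, and so $\epsilon_i\in[\rho/2,2\rho]$. The pair $(\gamma,B)$ thus belongs to the grid. By Lemma 1 its run is completed with an output of residual at most $r_i/8$, and (6) gives (8).

*Bounding the distance.* Since $\psi_{i+1}\ge\psi_i/2$, (8) gives
$$\frac{r_{i+1}}{\psi_{i+1}}\le\frac12\cdot\frac{r_i}{\psi_i}+P .$$
Also $r_{i_0}/\psi_{i_0}\le P$. Hence $r_i\le P\psi_i$ and $\epsilon_i\le P\psi_i$.

Summing (7) with $\epsilon_i\le P$ gives the crude bound $D_i\le PM_i^{1/4}$. It follows that $\psi_i\le P(D_I/M_i)^{1/3}$, so $\epsilon_i^3M_i\le PD_I$. Summing (7) again gives $D_I\le P+PD_I^{1/4}$, whence $D_I\le P$. Therefore $r_I\le P\chi_I$, and the first part of (7) completes the proof. ∎

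### 3.2 Proof of Lemma 1

Let $Jw$ be the unique point $w^+\in X$ with $w-w^+-\gamma F(w^+)\in N(w^+)$. As the resolvent of a $\lambda$-strongly monotone operator, $J$ is $(1+\gamma\lambda)^{-1}$-Lipschitz. Monotonicity of $V+N$ at $Jw$ and $x^\star$ gives
$$(1+\gamma\lambda)\|Jw-x^\star\|\le\|w-x^\star\|+\gamma\lambda\|a-x^\star\|,$$
and by induction
$$\|J^ka-x^\star\|\le\|a-x^\star\|\quad\text{for all }k.\tag{9}$$

Call step $k$ *$(s,\omega)$-regular* if it is performed and $s_k\le s$, $\|\beta_k\|\le\omega$ and $\sigma(y_k)\le B\omega/\Lambda$. The next lemma, proved in Appendix B, compares a run with the exact proximal point method.

**Lemma 3.** *Fix $p,m\ge1$ and $s,\omega>0$. Let $w_k=J^{k-p}z_p$ and $h_k=(z_k-z_{k+1})-(w_k-w_{k+1})$. With probability at least $1-e^{-\Lambda}$, if steps $p,\dots,p+m-1$ are $(s,\omega)$-regular, then*
$$\|z_{p+m}-w_{p+m}\|^2+\frac12\sum_{k=p}^{p+m-1}\|h_k\|^2\le400\gamma^2\big(s\sqrt{m\Lambda}+\omega\big)^2 .$$

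*Proof of Lemma 1.* Set $s=\omega=\rho/K$. With the stated probability, Lemma 3 holds for all windows and (1) holds for all batches.

We first show that if steps $1,\dots,q$ are regular, then
$$v_q\le(1+\gamma\lambda)^{-(q-1)/2}(\rho+2s)+0.016\rho.\tag{10}$$
Fix $p<q$, and put $m=q-p+1$ and $\theta=80s\sqrt\Lambda$. Lemma 3 gives $\sum_{k=p}^q\|h_k\|^2\le\gamma^2\theta^2m/2$. At least $m/2$ indices lie in $[(p+q)/2,q]$, so one of them, $k$, has $\|h_k\|\le\gamma\theta$. The window of length one at $p$ also gives $\|h_p\|\le\gamma\theta$. Since $J$ contracts,
$$v_k\le\frac{\|w_k-w_{k+1}\|}\gamma+\theta\le(1+\gamma\lambda)^{-(k-p)}\frac{\|w_p-w_{p+1}\|}{\gamma}+\theta\le(1+\gamma\lambda)^{-(k-p)}v_p+2\theta .$$
Start at $p=1$ and repeat with $k$ in place of $p$. The gap $q-p$ at least halves each time, so we reach $q$ within $\Lambda$ repetitions. As $v_1\le v_0+s_1\le\rho+2s$ and $2\theta\Lambda\le0.016\rho$, this proves (10).

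Next we show by induction that each step $k$ is regular and has $v_k\le2\rho$ and $\|f_k-F(y_k)\|\le s/4$. The last two bounds hold for $k=0$. Assume the claim for the steps before $k$. They all pass the guard, if there is one, so step $k$ is performed.

By (5), $\gamma(L+\lambda)\le1/(10K)$. By (3), $\|y_k-y_{k-1}\|\le2.5\gamma\rho$. Hence $\|F(y_k)-F(y_{k-1})\|\le s/4$ and $\|\beta_k\|\le s/2$. Now (4) gives $r(y_k)\le40\rho$, so the condition on $B$ yields
$$\sigma(y_k)\sqrt{2\Lambda/B}\le s/4,\qquad\sigma(y_k)\le Bs/\Lambda .$$
By (1), $\|f_k-F(y_k)\|\le s/4$, and so $\|f_k-f_{k-1}\|\le3s/4$. The second entry in the definition of $s_k$ is at most $(\sigma(y_k)+\|\beta_k\|)/\sqrt B\le3s/4$. Step $k$ is therefore regular, and (10) gives $v_k\le2\rho$. This proves (i).

For (ii), recall that $\gamma\lambda=16/n$, so (10) gives $v_{n-1}\le0.018\rho$. Lemma 3 with $p=1$ gives $\|z_n-J^{n-1}a\|\le0.004\gamma\rho\sqrt n$. Together with (2) and (9), this proves the distance bound. Then (5) gives
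$$\lambda\|y_n-a\|\le2\lambda\|a-x^\star\|+0.16\rho/\sqrt n\le0.033\rho,$$
and the first inequality in (4) yields $r(y_n)\le\rho/8$. ∎

### 3.3 Proof of Lemma 2

We need an empirical Bernstein inequality in the style of Howard et al. (2021). Appendix B contains a short proof.

**Lemma 4.** *Let $Z_t$ be martingale differences with $|Z_t|\le b$, let $\hat Z_t$ be predictable, and fix $W>0$. With probability at least $1-e^{-\Lambda}$, every $t$ with $\sum_{j\le t}(Z_j-\hat Z_j)^2\le W$ satisfies $\sum_{j\le t}Z_j\le2\sqrt{W\Lambda}+4b\Lambda$.*

*Proof of Lemma 2.* If $y_k$ is played, all earlier steps passed the guard, so (4) gives $r(y_k)\le68\epsilon+\|\beta_k\|$. Put $\Delta=(5L+3)\epsilon$. Since $\gamma(L+\lambda)\le L+1/4$, (3) gives, for played steps,
$$\|\beta_1\|\le\|f_0-V(a)\|+\Delta,\qquad\|\beta_k-\beta_{k-1}\|\le\Delta.\tag{11}$$
Let $m=\lceil1+8\sigma_1\Lambda+\sqrt{\sigma_0/(\epsilon B)}\rceil$ and $\bar\sigma=\sigma_0+\sigma_1R$.

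For each $p$, let $u$ be a unit vector with $\langle\beta_p,u\rangle=\|\beta_p\|$. It is determined before step $p$. For a round $t$ in a step $j\ge p$, set $Z_t=-\langle\xi_t,u\rangle$ and $\hat Z_t=\langle\beta_j,u\rangle$ if $\sigma(y_j)\le\bar\sigma$, and set both to zero otherwise. In the first case,
$$Z_t-\hat Z_t=-\langle\phi_t-f_{j-1},u\rangle .$$
Apply Lemma 4 for each $p$, with $b=\bar\sigma$ and $W=mB^2\epsilon^2$.

We prove by induction that $68\epsilon+\|\beta_k\|\le R$ for every played step $k$. For $k\le m$, (11) gives $\|\beta_k\|\le\|f_0-V(a)\|+m\Delta$. For $k>m$, take $p=k-m$. Steps $p,\dots,k-1$ passed the guard, and by the induction hypothesis they have $\sigma(y_j)\le\bar\sigma$. Summing over their rounds,
$$Bm(\|\beta_p\|-m\Delta)\le B\sum_{j=p}^{k-1}\langle\beta_j-(f_j-f_{j-1}),u\rangle=\sum_tZ_t\le2B\epsilon\sqrt{m\Lambda}+4\bar\sigma\Lambda .$$
Using (11) once more, we obtain in both cases
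$$\|\beta_k\|\le\|f_0-V(a)\|+2m\Delta+2\epsilon\sqrt\Lambda+\frac{4\Lambda(\sigma_0+\sigma_1R)}{Bm}.$$
By the choice of $m$, the last term is at most $4\Lambda\sqrt{\sigma_0\epsilon/B}+R/2$, and $m\epsilon\le(2+8\sigma_1\Lambda)\epsilon+\sqrt{\sigma_0\epsilon/B}$. For large $C_0$ this gives $68\epsilon+\|\beta_k\|\le R$, which proves (i).

Every step of a completed run is thus $(\epsilon,R+\Lambda\bar\sigma)$-regular. Lemma 3 with $p=1$, together with (2), (9) and $\gamma\le1$, gives (ii). ∎

## 4 A matching lower bound

In this section $X=\mathbb R^d\times\mathbb R^d$. We consider games $\min_x\max_y\langle y,Ax-b\rangle$, with operator $V(x,y)=(A^\top y,\,b-Ax)$, and write $w_t$ for the pair played in round $t$. Assume $(\sigma_0,\sigma_1)\ne(0,0)$ and let $\varsigma(\epsilon)^2=\sigma_0^2+\sigma_1^2\epsilon^2$.

**Theorem 2.** *Fix $L,D>0$ and $\epsilon_1,\dots,\epsilon_T>0$. Suppose a randomized method ensures, with probability at least $1/2$, that $\|V(w_t)\|\le\epsilon_t$ for all $t\le T$. Suppose it does so in every dimension, for every bilinear game with $\|A\|\le L$ and an equilibrium of norm at most $D$, and for all noise allowed in Section 2. Then*
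$$\epsilon_T\Big(1+\sum_{t<T}\frac{\epsilon_t^2}{\varsigma(\epsilon_t)^2}\Big)\ge\frac{LD}{16000}.\tag{12}$$
*In particular, if $\epsilon_t=\kappa\big(\sigma_1^2LD/t+(LD\sigma_0^2/t)^{1/3}\big)$ and $\epsilon_T\le\kappa LD$, then $\kappa$ is at least a positive universal constant.*

The method may know all the parameters and control both players. The remaining term of our upper bounds, $LD/t$, is the known barrier for deterministic methods without noise (Yoon and Ryu, 2021).

### 4.1 Proof of Theorem 2

*The game.* Let $\tau_t=\sum_{j<t}\epsilon_j^2/\varsigma(\epsilon_j)^2$ and $n=\lceil4000\tau_T\rceil+2$. Rescaling actions and feedback leaves $\tau_t$ unchanged, so we may assume $L=2$ and $D=\sqrt n$. It then suffices to prove $\epsilon_T\ge1/(2\sqrt n)=LD/(4n)$.

Draw a uniformly random orthonormal system $u_1,\dots,u_n$ in $\mathbb R^d$, with $d\ge2n$, and set
$$A=I-\sum_{k<n}u_{k+1}u_k^\top,\qquad b=u_1 .$$
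Then $\|A\|\le2$, and $(\sum_ku_k,0)$ is an equilibrium of norm $\sqrt n$.

*The noise.* Let the *level* $\ell(w)$ be $\|V(w)\|$ rounded down to a power of two, or zero if $V(w)=0$. The noise at $w$ is $\varsigma(\ell(w))\,\zeta/\sqrt{4d}$ for a fresh $\zeta\sim\mathcal N(0,I_{2d})$, replaced by zero if $\|\zeta\|^2>4d$. This noise is admissible. The probability that a replacement occurs within $T$ rounds tends to zero as $d\to\infty$, so we analyze the process without replacements.

*Good rounds.* For $w=(x,y)$ let $\alpha_k^2=\langle u_k,x\rangle^2+\langle u_k,y\rangle^2$, with $\alpha_{n+1}=0$. Let $Q_k$ project both blocks onto the orthogonal complement of $\{u_j:j\ne k\}$. On the complement of all the $u_j$, both $A$ and $A^\top$ act as the identity. Hence
$$\|Q_kw\|^2\le\alpha_k^2+\|V(w)\|^2 .$$

Put $c_k(t)=\exp(4000\tau_t-k+1)$, and call $k$ *hidden* at time $t$ if $c_k(t)\le1/2$. Index $1$ is never hidden, and index $n$ is hidden through time $T$. Call round $t$ *good* if $\alpha_k^2\le c_k(t)\|Q_kw_t\|^2$ for all hidden $k$. In a good round, every hidden $k$ satisfies
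$$\alpha_k^2\le2c_k(t)\|V(w_t)\|^2\le\|V(w_t)\|^2.\tag{13}$$

The coordinates of $Ax-b$ along $u_1,\dots,u_n$ are $\langle u_1,x\rangle-1$ and the differences $\langle u_k-u_{k-1},x\rangle$. Their sum is $\langle u_n,x\rangle-1$. By Cauchy–Schwarz and (13), a good round has $1\le(\sqrt n+1)\|V(w_t)\|$, and so
$$\|V(w_t)\|\ge\frac1{2\sqrt n}.\tag{14}$$

*A first bad round is unlikely.* Fix $t\le T$, an index $k$ hidden at time $t$, and levels $\ell_1,\dots,\ell_{t-1}$. Let $E$ be the event that

- every round $j<t$ is good, has level $\ell_j$ and satisfies $\|V(w_j)\|\le\epsilon_j$, and
- $\alpha_k^2>c_k(t)\|Q_kw_t\|^2$ in round $t$.

By (14), the number of choices for which $E$ is nonempty is bounded independently of $d$. We show that $\Pr(E)\to0$ for each choice. The probability of $E$ does not change if round $j$ always uses the noise scale $\varsigma(\ell_j)$, so assume that it does.

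Let $V_0$ be the operator obtained by replacing $u_k$ with zero, and let $\Pr_0$ be the law when feedback comes from $V_0$. The event $E$ keeps its definition in terms of $V$. Since $k\ge2$,
$$\|V(w)-V_0(w)\|^2\le\langle u_{k-1},x\rangle^2+\alpha_k^2+\alpha_{k+1}^2 .$$
Consider a good round $j<t$. All indices from $k$ on are hidden at time $j$, so (13) bounds the last two terms. It also bounds the first if $k-1$ is hidden. If $k-1$ is not hidden, then $c_k(j)>1/(2e)$ and
$$|\langle u_{k-1},x\rangle|\le\alpha_k+\|V(w_j)\|\le2\|V(w_j)\| .$$
In both cases, on $E$,
$$\|V(w_j)-V_0(w_j)\|^2\le26\,c_k(j)\|V(w_j)\|^2\le104\,c_k(j)\ell_j^2 .$$
The function $\epsilon^2/\varsigma(\epsilon)^2$ is nondecreasing and $\ell_j\le\epsilon_j$. Comparing a left Riemann sum with its integral, we get on $E$
$$S:=\sum_{j<t}\frac{4d\,\|V(w_j)-V_0(w_j)\|^2}{\varsigma(\ell_j)^2}\le416\,d\sum_{j<t}c_k(j)(\tau_{j+1}-\tau_j)\le\frac{d\,c_k(t)}8 .$$

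Let $\mathcal L$ be the likelihood ratio of the first $t-1$ observations. The Gaussian moment generating function, applied round by round, gives $\mathbb E_0[\mathcal L^2e^{-S}]=1$.

Under $\Pr_0$, given $w_t$ and the other $u_j$, the vector $u_k$ is uniform on the unit sphere of a subspace of dimension at least $d/2$. The spherical cap bound, applied to each block of $w_t$, gives $\Pr_0(E)\le4e^{-dc_k(t)/4}$. By Cauchy–Schwarz,
$$\Pr(E)^2\le\mathbb E_0[\mathcal L^2\mathbf 1_E]\,{\Pr}_0(E)\le4e^{-dc_k(t)/8},$$
which tends to zero because $c_k(t)\ge e^{-n}$.

For large $d$ there is therefore positive probability that the method meets all its bounds and every round is good. Then (14) at $t=T$ proves (12).

*The stated rate.* Let $p_t=\sigma_1^2LD/t$ and $q_t=(LD\sigma_0^2/t)^{1/3}$. Let $t_0$ be the last $t\le T$ with $p_t\ge q_t$, or zero if there is none. The rounds up to $t_0$, if any, contribute at most
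$$t_0/\sigma_1^2=LD/p_{t_0}\le2\kappa LD/\epsilon_T$$
to the sum in (12). The later rounds, if any, contribute at most
$$4\kappa^2\sum_{t\le T}q_t^2/\sigma_0^2\le12\kappa^2LD/q_T\le24\kappa^3LD/\epsilon_T .$$
Thus (12) gives $3\kappa+24\kappa^3\ge1/16000$. ∎

## References

- Abe, Sakamoto, Ariu, Iwasaki (2025). Boosting perturbed gradient ascent for last-iterate convergence in games. ICLR.
- Antonakopoulos, Pethick, Kavis, Mertikopoulos, Cevher (2021). Sifting through the noise: Universal first-order methods for stochastic variational inequalities. NeurIPS.
- Attia, Koren (2023). SGD with AdaGrad stepsizes: Full adaptivity with high probability to unknown parameters, unbounded gradients and affine variance. ICML.
- Attia, Koren (2024). How free is parameter-free stochastic optimization? ICML.
- Cai, Song, Guzmán, Diakonikolas (2022). Stochastic Halpern iteration with variance reduction for stochastic monotone inclusions. NeurIPS.
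- Cai, Zheng (2023). Doubly optimal no-regret learning in monotone games. ICML.
- Carmon, Hinder (2022). Making SGD parameter-free. COLT.
- Chen, Luo (2024). Near-optimal algorithms for making the gradient small in stochastic minimax optimization. JMLR.
- Diakonikolas (2020). Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities. COLT.
- Howard, Ramdas, McAuliffe, Sekhon (2021). Time-uniform, nonparametric, nonasymptotic confidence sequences. Annals of Statistics.
- Hsieh, Antonakopoulos, Cevher, Mertikopoulos (2022). No-regret learning in games with noisy feedback: Faster rates and adaptivity via learning rate separation. NeurIPS.
- Kim, Alacaoglu (2026). Improving the last-iterate guarantees of anytime algorithms for stochastic monotone variational inequalities. arXiv:2609.15257.
- Lin, Zhou, Mertikopoulos, Jordan (2020). Finite-time last-iterate convergence for multi-agent learning in games. ICML.
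- Mokhtari, Ozdaglar, Pattathil (2020). A unified analysis of extra-gradient and optimistic gradient methods for saddle point problems: Proximal point approach. AISTATS.
- Ouyang, Xu (2021). Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. Mathematical Programming.
- Pinelis (1994). Optimum bounds for the distributions of martingales in Banach spaces. Annals of Probability.
- Popov (1980). A modification of the Arrow–Hurwicz method for search of saddle points. Mathematical Notes.
- Shamir, Zhang (2013). Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. ICML.
- Simchowitz, El Alaoui, Recht (2018). Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC.
- Sohrabi, You, Lacoste-Julien, Gorbunov, Gidel (2026). Accelerated and stable convergence with anchored generalized optimistic method. arXiv:2606.21528.
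- Yoon, Ryu (2021). Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm. ICML.
- Zheng, Li, So (2026). Last-iterate convergence of single-loop stochastic methods for constrained convex-concave minimax problems. arXiv:2607.11056.

## Appendix A. Uncoupled dynamics with known parameters

Suppose that $L,D,\sigma_0,\sigma_1$ and $\delta\in(0,1/2)$ are known, and that $r(x_1)\le LD$. The last condition is automatic without constraints, and otherwise can be met by enlarging $D$. For $j\ge0$ and a large universal $C_2$, set
$$\rho_j=2^{-j}LD,\quad\Lambda_j=C_2\big(j+\log\tfrac2\delta\big),\quad K_j=10^4\Lambda_j^2,\quad\gamma_j=\frac1{20K_jL},\quad n_j=\lceil40000K_j2^j\rceil .$$
Let $B_j$ be the smallest integer allowed by (5) for these values.

Start from $a_0=x_1$. In epoch $j$, play $a_j$ for $B_j$ rounds to obtain $f_0$, perform one unguarded run, and let $a_{j+1}$ be its output. The schedule is deterministic. When $X$ is a product of action sets, each player therefore needs only its own feedback.

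**Theorem 3.** *With probability at least $1-\delta$, these dynamics satisfy, for all $t$ and with $\Lambda=\log(2t/\delta)$,*
$$r(x_t)=O\Big(\frac{(1+\sigma_1^2)LD\Lambda^7}t+\Big(\frac{LD\sigma_0^2\Lambda^7}t\Big)^{1/3}\Big).$$

*Proof.* For large $C_2$ we have $\Lambda_j\ge1+\log_2n_j$ and $\sum_j(3n_j^2+2)e^{-\Lambda_j}\le\delta$. We show by induction that $r(a_j)\le\rho_j$ and $\|a_j-x^\star\|\le2D$.

Given these bounds, (1) and the choice of parameters give the hypotheses of Lemma 1. Hence $r(a_{j+1})\le\rho_{j+1}$, and the distance to $x^\star$ grows by at most $\gamma_j\rho_j\sqrt{n_j}/100\le2^{-j/2}D/100$. These increments sum to less than $D$, which completes the induction.

A round $t$ in epoch $j$ has $r(x_t)\le40\rho_j$ and $j\le1+\log_2t$. Moreover,
$$t\le\sum_{i\le j}(n_i+1)B_i=O\Big(\Lambda_j^7\,\frac{LD}{\rho_j}\Big(1+\sigma_1^2+\frac{\sigma_0^2}{\rho_j^2}\Big)\Big).$$
Solving for $\rho_j$ gives the bound. ∎

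## Appendix B. Proofs for Section 3

### B.1 Proof of Lemma 3

Let $e_k=z_k-w_k$, so that $e_p=0$ and $h_k=e_k-e_{k+1}$. Let $\bar\xi_k=f_k-F(y_k)$ and $u_k=y_k-w_{k+1}$. Define the normal vectors
$$\begin{aligned}
\eta&=z_k-\gamma f_{k-1}-y_k\in N(y_k),\\
\eta'&=z_k-\gamma f_k-z_{k+1}\in N(z_{k+1}),\\
\eta''&=w_k-\gamma F(w_{k+1})-w_{k+1}\in N(w_{k+1}).
\end{aligned}$$
Then
$$h_k=\gamma\big(F(y_k)-F(w_{k+1})\big)+\gamma\bar\xi_k+\eta'-\eta'' .$$
The normal cone inequalities give $\langle\eta'',u_k\rangle\le0$ and, in a regular step,
$$\langle\eta',u_k\rangle\ge\langle\eta',y_k-z_{k+1}\rangle\ge\langle\eta'-\eta,y_k-z_{k+1}\rangle\ge-\gamma^2s^2/4 .$$
The last inequality uses $\eta'-\eta=(y_k-z_{k+1})-\gamma(f_k-f_{k-1})$. By monotonicity of $F$,
$$\langle h_k,u_k\rangle\ge\gamma\langle\bar\xi_k,u_k\rangle-\gamma^2s^2/4 .$$
By (2), $\|e_{k+1}-u_k\|\le\gamma s$. Substitute these two bounds into the identity $\|e_{k+1}\|^2=\|e_k\|^2-2\langle h_k,e_{k+1}\rangle-\|h_k\|^2$, and use $2\gamma s\|h_k\|\le\|h_k\|^2/2+2\gamma^2s^2$. This gives
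$$\|e_{k+1}\|^2+\tfrac12\|h_k\|^2\le\|e_k\|^2-2\gamma\langle\bar\xi_k,u_k\rangle+3\gamma^2s^2.\tag{15}$$

The vector $u_k$ is determined before step $k$ is played. Since $y_k=J(z_k+\gamma\beta_k)$ and $w_{k+1}=Jw_k$, a regular step has $\|u_k\|\le\|e_k\|+\gamma\omega$.

Let $H=20\gamma(s\sqrt{m\Lambda}+\omega)$. For a round $t$ in step $k$, set $Z_t=-\langle\xi_t,u_k\rangle$ and $\hat Z_t=\langle\beta_k,u_k\rangle$ if $\|u_k\|\le2H$ and $\sigma(y_k)\le B\omega/\Lambda$. Otherwise set both to zero. Then $|Z_t|\le2HB\omega/\Lambda$. If all $m$ steps are regular, then also $\sum_t(Z_t-\hat Z_t)^2\le4H^2mB^2s^2$. In that case, on the event of Lemma 4, every partial sum satisfies
$$\frac{2\gamma}B\sum_tZ_t\le8\gamma Hs\sqrt{m\Lambda}+16\gamma H\omega\le0.8H^2 .$$

Suppose that $\|e_p\|,\dots,\|e_k\|\le H$. Then $\|u_j\|\le2H$ for $p\le j\le k$, so no $Z_t$ up to step $k$ was set to zero. Summing (15),
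$$\|e_{k+1}\|^2+\frac12\sum_{j=p}^k\|h_j\|^2\le0.8H^2+3\gamma^2s^2m\le H^2 .$$
The lemma follows by induction on $k$. ∎

### B.2 Proof of Lemma 4

Assume $b>0$, as the claim is otherwise trivial. Clipping $\hat Z_t$ to $[-b,b]$ can only decrease $|Z_t-\hat Z_t|$, so assume $|\hat Z_t|\le b$.

Let $Y_t=Z_t-\hat Z_t$ and $\kappa=\min\{1/(4b),\sqrt{\Lambda/W}\}$. Since $e^{y-y^2}\le1+y$ for $|y|\le1/2$,
$$\mathbb E\big[e^{\kappa Z_t-\kappa^2Y_t^2}\mid\text{past}\big]\le e^{\kappa\hat Z_t}(1-\kappa\hat Z_t)\le1 .$$
By Ville's inequality, with probability at least $1-e^{-\Lambda}$,
$$\sum_{j\le t}Z_j\le\kappa\sum_{j\le t}Y_j^2+\Lambda/\kappa\quad\text{for all }t.$$
When $\sum_{j\le t}Y_j^2\le W$, the right side is at most $2\sqrt{W\Lambda}+4b\Lambda$. ∎
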